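# Uniqueness of Sparse Signal Reconstruction from Missing Samples: Exact Profiles and Sharp Limits for Typical Supports

Claude

*Autonomous unpublished manuscript*

**Abstract.** A signal of length $N$, sparse in the discrete Fourier transform (DFT) domain, has $Q$ missing samples. The uniqueness test of Stanković and Daković for $N=2^r$ is shown to accept some nonunique reconstructions, and two theorems are given in its place. The first concerns the number of independent variations of the missing samples that fit into a given number of frequencies. This number is found exactly when $N$ is a prime power and is bounded through residue counts for every $N$. The second theorem holds for every length and every set of missing samples. It bounds the fraction of frequency supports on which some choice of amplitudes is not uniquely reconstructed. If $Q\ln N/N\to\gamma<\infty$, this fraction tends to zero below the relative sparsity $(1-\sqrt{1-e^{-2\gamma}})/2$, and equally spaced missing samples show that the limit is sharp. If the missing samples are sufficiently balanced over residue classes, the limit is $1/2$ whenever $Q=o(N)$, and it stays positive when a fixed fraction of the samples is missing.

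## 1. Introduction

Samples of a signal are often lost, or discarded as unreliable, at positions that the user does not choose. When the signal is sparse in the DFT domain, it is natural to ask whether the remaining samples determine it. Stanković and Daković [1] treat the missing values as variables. For $N=2^r$, their main theorem states that a reconstruction of sparsity $s$ is unique if
$$2s<N-\max_{0\le l<r}2^l(Q_{2^l}-1),\tag{1}$$
where $Q_h$ is the largest number of missing positions in one residue class modulo $h$. A second form of their theorem also uses the reconstructed frequencies and is examined numerically on random supports. As Section 4 shows, both forms can accept a nonunique solution.

The classical condition that is valid for all signals is $2sQ<N$ [2]. It was sharpened for prime lengths in [3] and for composite lengths in [4, 5], still in terms of $Q$ alone. For prime powers, the best possible, or universal, sampling sets were characterized in [6, 7]. The closest earlier result that uses the positions is the uncertainty bound of Osgood, Siripuram, and Wu [6], based on the largest universal subset of the available samples.

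Other guarantees use randomness. Restricted isometry bounds require random sample positions and contain logarithmic factors [8]. The uniqueness results of [9] use random amplitudes as well as random supports. A linear sparsity guarantee on random supports for subsampled unitary matrices appeared recently in [10]. General sparsification theorems for subspaces, matroids, and codes [11–13] can be applied to arbitrary missing positions when $Q\ln N$ is a small multiple of $N$. In particular, the case $\gamma=0$ of Corollary 4(i) below is within reach of [12].

The contributions of this paper are as follows.

1. For prime power lengths, the largest dimension of the ambiguity is determined at every sparsity level. The first level gives a necessary and sufficient replacement for (1).
2. For every length, this dimension is bounded using only the counts of missing samples in residue classes.
3. For every length, uniqueness is proved for almost all supports and *all* amplitudes. The constant is sharp when $Q$ has order $N/\ln N$, and the logarithm disappears for balanced positions.

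The third result counts supports. It does not certify one prescribed support.

Section 2 contains the statements and examples, and Section 3 the proofs. The worst case signals are constructed in Section 4.

## 2. On the Uniqueness of the Reconstruction

Let $\omega=e^{2\pi\mathrm i/N}$ and $X(k)=\sum_n x(n)\omega^{-nk}$, with indices in $\mathbb Z_N=\{0,\dots,N-1\}$. The missing positions form a set $\mathbb N_Q$ of size $Q$, where $1\le Q<N$. The available positions form the set $\mathbb M$ of size $M=N-Q$. Put $q=Q/N$. As in [1], a reconstruction is *unique* if no other signal of the same or lower sparsity has the same available samples.

The transforms consistent with the samples of $x$ are $X+Z$, where $Z$ belongs to the $Q$-dimensional space of variations
$$\mathcal Z=\{\mathrm{DFT}\,z:\ z(n)=0\text{ for }n\in\mathbb M\}.$$
Define
$$J(w)=\max_{|S|=w}\dim\{Z\in\mathcal Z:\operatorname{supp}Z\subseteq S\},\qquad d_i=\min\{w:J(w)\ge i\}.$$
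We call $d_1,\dots,d_Q$ the *profile* of the missing set. These numbers are the generalized Hamming weights [14] of $\mathcal Z$, and $J(w)=\#\{i:d_i\le w\}$.

Two constructions are needed. First, let $N=p^r$ with $p$ prime, and let $T\subseteq\mathbb Z_N$. For $r=0$ put $V_0(T)=T$. For $r\ge1$ put $T_b=\{n:b+pn\in T\}$ for $0\le b<p$, and
$$V_r(T)=\{pa+i:\ 0\le i<c(a)\},\qquad c(a)=\#\{b:a\in V_{r-1}(T_b)\}.\tag{2}$$
For $p=2$, this is the recursion that governs erasures in polar codes [15].

Second, let $N$ be arbitrary. For a divisor $h$ of $N$, let $Q_{h,b}$ be the number of missing positions congruent to $b$ modulo $h$, so that $Q_h=\max_bQ_{h,b}$. With $\varphi$ denoting Euler's function, define $P_h$ for the divisors $h>1$ successively by
$$\sum_{f\mid h,\ f>1}\varphi(f)P_f=h\sum_{b=0}^{h-1}\Big(Q_{h,b}-\frac Qh\Big)^2.\tag{3}$$
For $k\ne0$ put $A(k)=P_{N/\gcd(k,N)}/M^2$. Let $\alpha(w)$ be the sum of the $w-1$ largest numbers among $A(1),\dots,A(N-1)$.

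**Theorem 1.** *Consider any set $\mathbb N_Q$ of missing samples.*

*(a) If $N=p^r$, then*
$$\{d_1,\dots,d_Q\}=\{N-v:\ v\in V_r(\mathbb N_Q)\}.$$
*The maximum defining $J(w)$ is attained by the first $w$ frequencies in base-$p$ digit-reversed order, whatever the missing set is.*

*(b) For every $N$ and $1\le w\le N$,*
$$J(w)\le w\min\Big\{q,\ \frac{\alpha(w)}{1+\alpha(w)}\Big\}.\tag{4}$$

**Corollary 2.** *For $N=p^r$, all reconstructions of sparsity $s$ are unique if and only if*
$$2s<N-\max V_r(\mathbb N_Q).\tag{5}$$
*For arbitrary $N$, they are unique if $2s\le N$ and the right side of (4) is less than $1$ at $w=2s$.*

The sufficiency of (5) is essentially the bound of [6] in recursive form. Theorem 1(a) gives equality, and does so for every $d_i$.

*Example.* The set used in [1] is $\mathbb N_Q=\{2,3,8,13,19,22,23,28,30\}$, with $N=32$. Its even and odd parts give the sets $V_4=\{0,1,2,3,4\}$ and $V_4=\{0,1,2,8\}$. Hence $V_5=\{0,1,\dots,6,8,16\}$, and the profile is $16,24,26,27,\dots,32$. All reconstructions of sparsity $s$ are unique exactly when $s\le7$. Any $23$ frequencies support at most one independent variation.

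Condition (5) is decided by the least favorable frequency support. To study the other supports, call $\mathbb K\subseteq\mathbb Z_N$ *ambiguous* if at least one signal with $\operatorname{supp}X=\mathbb K$ is not unique. On an unambiguous support, uniqueness holds even for amplitudes adapted to the missing positions.

**Theorem 3.** *Let $N$ and $\mathbb N_Q$ be arbitrary, and let $1\le s\le N/2$. Put*
$$\Gamma=\sum_{i=1}^Q\frac1{d_i},\qquad \lambda=2\sqrt{\frac sN\Big(1-\frac sN\Big)}\;\Big(\frac eq\Big)^{q}e^{\Gamma}.$$
*If $\lambda<1$, the fraction of $s$-element supports that are ambiguous is at most*
$$\frac{\lambda^{d_1}}{1-\lambda}.\tag{6}$$
*Moreover, $d_1\ge1/q$, and with $\Delta=\max_{h\mid N}(Q_h-Q/h)$,*
$$\Gamma\le q(1+\ln Q),\tag{7}$$
$$\Gamma\le q\Big(2+\ln\frac{\Delta N}{\varphi(N)(1-q)^2}\Big).\tag{8}$$
*If $\mathbb N_Q$ is a uniformly random $Q$-element set and $0<\delta<1$, then with probability at least $1-\delta$,*
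$$\Gamma\le q\Big(3+\ln\frac{3}{\delta(1-q)^4}\Big).\tag{9}$$

Bound (8) uses the same kind of counts as (1). For prime powers, $\Gamma$ and $d_1$ are known exactly from Theorem 1. Algorithm 1 finds them for $N=2^r$ in $O(N\log N)$ operations.

> **Algorithm 1: Profile of the missing set.**
>
> **Require:** the indicator vector $v$ of $\mathbb N_Q$.
>
> Compute $u=\mathrm{Profile}(v)$ as follows.
> 1. If $v$ has length one, return $v$.
> 2. Apply Profile to the even and to the odd entries of $v$, obtaining $u_0$ and $u_1$.
> 3. Return $u$, where $u(2a)=u_0(a)\vee u_1(a)$ and $u(2a+1)=u_0(a)\wedge u_1(a)$.
>
> **Output:** the numbers $N-j$ with $u(j)=1$.

*Example.* Let $N=2^{20}$ and $Q=2^{10}$. For equally spaced missing samples, uniqueness on all supports holds only up to $s=511$. Now take any $Q$ missing positions and $s=3N/8=393216$. By (7), $\ln\lambda<-0.0167$, and $d_1\ge1024$. Fewer than three supports in a million are therefore ambiguous.

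**Corollary 4.** *Let $N\to\infty$ through any sequence of lengths, and let $s/N\to\sigma\in(0,1/2)$. Denote by $\varepsilon_N$ the fraction of ambiguous $s$-element supports.*

*(i) Suppose that $Q\ln N/N\to\gamma\in[0,\infty)$, and put*
$$\sigma^*=\tfrac12\big(1-\sqrt{1-e^{-2\gamma}}\big).$$
*If $\sigma<\sigma^*$, then $\varepsilon_N\to0$ for all choices of the missing positions. If $\sigma>\sigma^*$, $Q$ divides $N$, and the missing positions are the multiples of $N/Q$, then $\varepsilon_N\to1$.*

*(ii) Suppose that $q\to0$. If $q\ln(\Delta N/\varphi(N))\to0$, then $\varepsilon_N\to0$ for every $\sigma<1/2$. For uniformly random missing positions, $q\to0$ alone implies that $\varepsilon_N\to0$ in probability.*

*(iii) Suppose that $q\le q_0<1$. If $\Delta N/\varphi(N)\le B_0$, then $\varepsilon_N\to0$ for all $\sigma$ below a positive constant depending only on $q_0$ and $B_0$. For each fixed $\delta\in(0,1)$, the same conclusion holds on a fraction at least $1-\delta$ of all missing sets, with a constant depending only on $q_0$ and $\delta$.*

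The value $1/2$ cannot be increased, since a single missing sample already makes every support of size at least $N/2$ ambiguous (Section 4). The constants in (iii) are not claimed to be optimal.

*Example.* Let $N=2^r$, and let the missing samples form $\ell$ bursts of arbitrary lengths and positions. Each burst is balanced to within one sample modulo every $h$, so $\Delta\le\ell$. Take $Q\sim N/\sqrt{\ln N}$ and $\ell\le\ln N$. Bound (7) is then of no use, but part (ii) gives the optimal limit $1/2$.

## 3. Proofs of the Statements

For $S\subseteq\mathbb Z_N$, write $F_S=(\omega^{nk})_{n\in\mathbb M,\,k\in S}$. By Fourier inversion,
$$\dim\{Z\in\mathcal Z:\operatorname{supp}Z\subseteq S\}=|S|-\operatorname{rank}F_S.\tag{10}$$

### 3.1. Proof of Theorem 1(a)

The same dimension count will be made over $\mathbb C$ and over $\mathbb F_p$. Call functions $f_0,\dots,f_{N-1}$ on $\mathbb Z_N$, with values in a field, a *tree basis* if either $N=1$ and $f_0=1$, or
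$$f_{pa+i}(b+pn)=\eta_{a,b}\,g_i(\theta_b)\,f'_a(n),\qquad 0\le i,b<p.\tag{11}$$
Here $(f'_a)$ is a tree basis of length $N/p$, all $\eta_{a,b}$ are nonzero, the $\theta_b$ are distinct, and $g_i$ is a polynomial of degree $i$.

For each $a$, the matrix $(\eta_{a,b}g_i(\theta_b))_{i,b}$ is invertible. Hence $f_0,\dots,f_{pa-1}$ span exactly those functions $f$ whose $p$ components $n\mapsto f(b+pn)$ all lie in the span of $f'_0,\dots,f'_{a-1}$. In particular, a tree basis is a basis. The *top index* of a nonzero function is the largest index in its expansion.

**Claim.** *Some nonzero function supported in $T$ has top index $j$ if and only if $N-1-j\in V_r(T)$.*

The case $r=0$ is immediate. Let $r\ge1$ and $j=pa+i$. A function has top index $j$ exactly when its components lie in the span of $f'_0,\dots,f'_a$ and their coefficients of $f'_a$ equal $\eta_{a,b}g(\theta_b)$ for a polynomial $g$ of degree exactly $i$.

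Now require component $b$ to be supported in $T_b$. By induction, its coefficient of $f'_a$ can be chosen freely for $c=c(N/p-1-a)$ values of $b$, and must vanish for the other $p-c$ values. A polynomial of degree $i$ with these $p-c$ roots exists exactly when $p-c\le i$, that is, when $p-1-i<c$. Since
$$N-1-j=p(N/p-1-a)+(p-1-i),$$
the claim follows from (2).

The dimension of a subspace equals the number of top indices occurring in it. Thus, for any tree basis, the functions in the span of $f_0,\dots,f_{w-1}$ that vanish on $\mathbb M$ form a space of dimension
$$J^*(w)=\#\{v\in V_r(\mathbb N_Q):N-v\le w\}.$$

*Lower bound.* Let $\rho_r$ reverse $r$ digits in base $p$, so that $\rho_r(pa+i)=iN/p+\rho_{r-1}(a)$. The functions $f_j(n)=\omega^{n\rho_r(j)}$ satisfy (11) with
$$\theta_b=\omega^{bN/p},\qquad g_i(t)=t^i,\qquad \eta_{a,b}=\omega^{b\rho_{r-1}(a)}.$$
Therefore $S=\{\rho_r(0),\dots,\rho_r(w-1)\}$ gives dimension $J^*(w)$ in (10).

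*Upper bound.* We use the reduction familiar from proofs of Chebotarev's theorem [3, 6, 7]. Let $|S|=w$, and let $\zeta_0,\dots,\zeta_{w-1}$ be the numbers $\omega^k$ with $k\in S$. Passing to divided differences is an invertible column operation on $F_S$. It makes entry $(n,j)$ equal to the divided difference of $t^n$ at $\zeta_0,\dots,\zeta_j$. This is the sum of all $\binom nj$ monomials of degree $n-j$ in these nodes, and is zero for $n<j$.

The $p^r$th cyclotomic polynomial has value $p$ at $1$, so $\omega\mapsto1$ defines a ring homomorphism $\mathbb Z[\omega]\to\mathbb F_p$. A minor with nonzero image is nonzero. Hence
$$\operatorname{rank}F_S\ge\operatorname{rank}_{\mathbb F_p}\Big(\binom nj\Big)_{n\in\mathbb M,\ 0\le j<w}.$$
By Lucas' congruence $\binom{b+pn}{i+pa}\equiv\binom bi\binom na\pmod p$, the functions $\binom nj$ form a tree basis over $\mathbb F_p$. The last rank is therefore $w-J^*(w)$. By (10), $J(w)=J^*(w)$ for every $w$. ∎

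### 3.2. Proof of Theorem 1(b)

The orthogonal projection onto $\mathcal Z$ has all diagonal entries equal to $q$. The projection onto a subspace of $\mathcal Z$ supported in $S$ has diagonal entries at most $q$ on $S$ and zero elsewhere. Taking its trace gives $J(w)\le qw$, and so
$$d_i\ge i/q.\tag{12}$$

Next put $W(k)=\sum_{t\in\mathbb N_Q}\omega^{tk}$. Parseval's identity on $\mathbb Z_h$ shows that the right side of (3) equals the sum of $|W(k)|^2$ over the nonzero $k$ whose order in $\mathbb Z_N$ divides $h$. Hence $P_h$ is the mean of $|W(k)|^2$ over the $\varphi(h)$ frequencies of order $h$. In particular, $P_h\ge0$.

Let $|S|=w$, and let $u$ be a unit modulo $N$. The automorphism $\omega\mapsto\omega^u$ of $\mathbb Q(\omega)$ preserves the vanishing of minors. Thus $F_S$ and $F_{uS}$ have the same rank, an invariance also noted in [7] for full spark sets.

The Gram matrix $G_u=F_{uS}^*F_{uS}/M$ has unit diagonal. Its other entries have moduli $|W(u(k-k'))|/M$, where $k\ne k'$ belong to $S$. As $u$ runs over the units, $u(k-k')$ is uniformly distributed over the frequencies having the order of $k-k'$. Consequently,
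$$\frac1{\varphi(N)}\sum_u\operatorname{tr}G_u^2=w+\sum_{k\ne k'}A(k-k')\le w\big(1+\alpha(w)\big).$$
The Cauchy–Schwarz inequality for the eigenvalues gives
$$w^2=(\operatorname{tr}G_u)^2\le\operatorname{rank}F_S\cdot\operatorname{tr}G_u^2.$$
Averaging over $u$ yields $\operatorname{rank}F_S\ge w/(1+\alpha(w))$. Now (4) follows from (10). ∎

### 3.3. Proof of Corollary 2

Let $\operatorname{supp}X=\mathbb K$ and $\operatorname{supp}Z=S$. Then
$$|\operatorname{supp}(X+Z)|\ge|\mathbb K\setminus S|+|S\setminus\mathbb K|,$$
with equality when $X=-Z$ on $S\cap\mathbb K$. It follows that
$$\mathbb K\text{ is ambiguous}\iff|\mathbb K\cap\operatorname{supp}Z|\ge\tfrac12|\operatorname{supp}Z|\ \text{ for some }Z\in\mathcal Z\setminus\{0\}.\tag{13}$$
Some $s$-element support is therefore ambiguous exactly when $2s\ge d_1$. Both statements now follow from Theorem 1. ∎

### 3.4. Proof of Theorem 3

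*Counting the variations.* Let $n_w$ be the number of distinct $w$-element sets that are supports of vectors in $\mathcal Z$, where $w\ge1$. We prove that
$$n_w\le\big((e/q)^qe^\Gamma\big)^w.\tag{14}$$
The argument uses Karger's random contraction [16], which was applied to matroids and codes in [12, 13]. Here the process is tracked against the entire profile.

For a subspace $\mathcal U$, let $\operatorname{supp}\mathcal U$ be the union of the supports of its vectors. Start with $\mathcal U=\mathcal Z$. While $|\operatorname{supp}\mathcal U|>w$, choose $k$ uniformly in $\operatorname{supp}\mathcal U$ and replace $\mathcal U$ by $\{Z\in\mathcal U:Z(k)=0\}$. Finally output $\operatorname{supp}\mathcal U$. Each step lowers the dimension by one and strictly decreases the support.

Fix $Z_0\in\mathcal Z$ with support $S$ of size $w$. Call a run *successful* if it never chooses an element of $S$. Such a run keeps $Z_0$ in $\mathcal U$, so its output is $S$.

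Consider a successful run with $m$ steps. Let $D_1<\dots<D_m$ be the support sizes just before the steps, numbered from the last step backwards. The final dimension is at least one, so $m<Q$, and the subspace with support size $D_i$ has dimension greater than $i$. Hence
$$D_i\ge w+i,\qquad D_i\ge d_i\ge i/q.$$
The function $\psi(y)=-\ln(1-y)-y$ is nonnegative and increasing on $[0,1)$. Therefore
$$-\sum_{i=1}^m\ln\Big(1-\frac w{D_i}\Big)\le w\Gamma+\sum_{i\ge1}\psi\Big(\frac{w}{\max\{w+i,\,i/q\}}\Big)\le w\Gamma+w\int_0^\infty\psi\Big(\frac1{\max\{1+t,\,t/q\}}\Big)dt.$$
Split the integral at $t_0=q/(1-q)$. On the two parts, the integrand has the antiderivatives $t\ln(1+1/t)$ and $-(t-q)\ln(1-q/t)$. The integral thus equals
$$t_0\ln(1/q)+q-(t_0-q)\ln(1/q)=q\ln(e/q).$$
It follows that the probability of this run satisfies
$$\prod_{i=1}^m\frac1{D_i}\ \ge\ \big((e/q)^qe^\Gamma\big)^{-w}\prod_{i=1}^m\frac1{D_i-w}.$$
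The last product is the probability of the same run when every $k$ is chosen uniformly in $\operatorname{supp}\mathcal U\setminus S$. These products sum to one over the successful runs. So each of the $n_w$ supports is output with probability at least $((e/q)^qe^\Gamma)^{-w}$. Different outputs are disjoint events, which proves (14).

*Proof of (6).* Let $\mathbb K$ be a uniformly random $s$-element set, and put $\tau=s/N$. Every $I\subseteq\mathbb Z_N$ satisfies $\Pr(I\subseteq\mathbb K)\le\tau^{|I|}$. For $|S|=w$ and $y\ge1$, this gives
$$\mathbb E\,y^{|\mathbb K\cap S|}=\sum_{I\subseteq S}(y-1)^{|I|}\Pr(I\subseteq\mathbb K)\le(1-\tau+\tau y)^w.$$
Markov's inequality with $y=(1-\tau)/\tau$ yields
$$\Pr\big(|\mathbb K\cap S|\ge w/2\big)\le\big(2\sqrt{\tau(1-\tau)}\big)^w.$$
By (13) and (14), $\mathbb K$ is ambiguous with probability at most $\sum_{w\ge d_1}\lambda^w$. This is (6).

*Proof of (7) and (8).* Inequality (12) gives both $d_1\ge1/q$ and (7). Summing the identity $1/d_i=1/N+\int_{d_i}^Nt^{-2}dt$ over $i$ gives
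$$\Gamma=q+\int_0^N\frac{J(\lfloor t\rfloor)}{t^2}\,dt.\tag{15}$$
We also have
$$\sum_b(Q_{h,b}-Q/h)^2=\sum_bQ_{h,b}(Q_{h,b}-Q/h)\le Q\Delta.$$
Since $h/\varphi(h)\le N/\varphi(N)$, equation (3) implies $P_h\le Q\Delta N/\varphi(N)$. Put
$$B=\frac{\Delta N}{\varphi(N)(1-q)^2}.$$
The divisor $h=N$ shows that $\Delta\ge1-q$, so $B\ge1$. Now $\alpha(w)\le qBw/N$, and (4) gives
$$J(w)\le qw\min\{1,Bw/N\}.\tag{16}$$
By (15),
$$\Gamma\le q+q\int_0^1\min\{1,Bu\}\frac{du}u=q(2+\ln B),$$
which is (8).

*Proof of (9).* Fix $k\ne0$. If the $Q$ positions were drawn with replacement, $W(k)$ would be a sum of independent variables of mean zero and modulus one. At most $3Q^2$ terms would then contribute to $\mathbb E|W(k)|^4$, each of modulus at most one.

By Hoeffding's comparison theorem [17, Theorem 4], the expectation of a continuous convex function of a real sample sum is no larger without replacement than with replacement. The quantity $|W|^4$ is a fixed positive multiple of the mean of $(\operatorname{Re}(e^{\mathrm i\theta}W))^4$ over $\theta$. Thus $\mathbb E|W(k)|^4\le3Q^2$ for a uniformly random $\mathbb N_Q$ as well. By convexity, $\mathbb EP_h^2\le3Q^2$.

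Define $\beta\ge1$ by
$$\beta^2=\max\Big\{1,\ \frac N{q^2}\sum_{k\ne0}A(k)^2\Big\}.$$
The second quantity in the maximum has expectation at most $3/(1-q)^4$. With probability at least $1-\delta$, therefore,
$$\beta^2\le\frac3{\delta(1-q)^4}.\tag{17}$$
The Cauchy–Schwarz inequality gives $\alpha(w)\le q\beta\sqrt{w/N}$, and so
$$J(w)\le qw\min\{1,\beta\sqrt{w/N}\}.\tag{18}$$
Substitution in (15) yields $\Gamma\le q(3+2\ln\beta)$. Together with (17), this proves (9). ∎

### 3.5. Proof of Corollary 4

By (6), $\varepsilon_N\to0$ whenever $\limsup\lambda<1$ and $d_1\to\infty$. In parts (i) and (ii) we have $q\to0$, so $(e/q)^q\to1$ and $d_1\ge1/q\to\infty$.

(i) Bound (7) gives $\limsup\Gamma\le\gamma$. For $\sigma<\sigma^*$, it follows that $\limsup\lambda\le2\sqrt{\sigma(1-\sigma)}\,e^\gamma<1$. The converse is proved in Section 4.1.

(ii) Bound (8), or bound (9) with $\delta=q$, gives $\Gamma\to0$. Hence $\lambda\to2\sqrt{\sigma(1-\sigma)}<1$.

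(iii) By (8), or by (9) on the event (17), $\Gamma$ is at most a constant $\Gamma_0$ with the stated dependence. Since $(e/q)^q\le e$, we get $\limsup\lambda<1$ for $\sigma<e^{-2-2\Gamma_0}/4$. Finally, $J(d_1)\ge1$. Inequality (16) then gives $d_1^2\ge N/B$, while (18) gives $d_1^3\ge N/\beta^2$. In either case $d_1\to\infty$. ∎

## 4. The Form of the Worst Case Signals

For $N=2^r\ge16$, let the missing samples form two bursts,
$$\mathbb N_Q=\{0,\dots,N/4-1\}\cup\{N/2,\dots,3N/4-1\}.$$
The quantity $2^l(Q_{2^l}-1)$ equals $N/2-2^l$ for $l\le r-2$, and equals $N/2$ for $l=r-1$. Test (1) therefore accepts every $s<N/4$.

However, the indicator of $\mathbb N_Q$ is an admissible variation, with transform
$$Z(k)=\big(1+(-1)^k\big)\sum_{n=0}^{N/4-1}\omega^{-nk}.$$
This is nonzero exactly when $k=0$ or $k\equiv2\pmod4$, so its support has $N/4+1$ elements. By (13), uniqueness already fails at $s=N/8+1$. Test (1) can thus overestimate the limit by a factor approaching two.

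*Example.* For $N=16$, the support of $Z$ is $\{0,2,6,10,14\}$. Let $X=-Z$ on $\{0,2,14\}$ and $X=0$ elsewhere. Then $X$ and $X+Z$ are transforms of real signals with the same available samples, and their sparsities are $3$ and $2$. Test (1) declares the first signal unique. So does the support-dependent test in Algorithm 2 of [1], which only adds nonnegative terms to the permitted bound.

If $z$ is a single impulse at a missing position, then $Z$ has full support. By (13), every support of size at least $N/2$ is ambiguous, whatever the missing set is.

### 4.1. Equally Spaced Missing Samples

It remains to prove the converse in Corollary 4(i). Since $\sigma^*<\sigma<1/2$, we have $\gamma>0$. Put $L=N/Q$, so that $L\sim(\ln N)/\gamma$ and $Q=N^{1-o(1)}$.

Take $z(n)=\omega^{nb}$ at the multiples of $L$, and $z(n)=0$ elsewhere. The support of its transform is the residue class $b$ modulo $Q$, which has $L$ elements. By (13), a support is ambiguous if it contains at least half of one of these $Q$ classes.

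Choose $\sigma'$ with $\sigma^*<\sigma'<\sigma$, and form $\mathbb K'$ by including each frequency independently with probability $\sigma'$. A given class is at least half filled with probability at least
$$\binom L{\lceil L/2\rceil}(\sigma')^{\lceil L/2\rceil}(1-\sigma')^{\lfloor L/2\rfloor}=\big(4\sigma'(1-\sigma')\big)^{L/2}e^{-o(L)}.$$
Because $4\sigma'(1-\sigma')>e^{-2\gamma}$, this is at least $N^{-1+c}$ for some $c>0$ and all large $N$. The $Q$ classes are independent, so $\mathbb K'$ is ambiguous with probability tending to one.

Also $|\mathbb K'|\le s$ with probability tending to one. On that event, add uniformly chosen frequencies until the size is $s$. The resulting set is uniform among the $s$-element sets, and by (13) adding frequencies preserves ambiguity. Hence $\varepsilon_N\to1$. ∎

## 5. Conclusion

The profile of the missing samples controls both forms of the uniqueness problem. Its first term decides uniqueness on all supports, and the sum of its reciprocals bounds the fraction of ambiguous supports. The profile was determined exactly for prime power lengths and bounded through residue counts for all lengths. The resulting limits for typical supports are sharp in the regimes of Corollary 4(i) and (ii). The exact profile for other lengths, and the best constant when a fixed fraction of the samples is missing, are not determined here.
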